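\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\emph{#1:}}}
\DeclareMathOperator*{\Argmin}{Arg\,min}

\title{The Latest Possible Phase Transition in Convex Relaxations
for Graph Alignment Is at Noise $1/\log^* n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian Orthogonal Ensemble (GOE) matrix $A$ is aligned with a noisy
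copy $B$, the minimizer $X^\star$ of $\|AX-XB\|_F$ over doubly stochastic
matrices moves away from the hidden permutation at noise
$\sigma\approx n^{-1/2}$. We ask how far this transition can be postponed by
choosing a different graph of the same strength. The answer is
$\sigma=(1+o(1))/\log^* n$, where $\log^*$ is the iterated logarithm. For
$\sigma=s/\log^* n$ with $s\le1$, the largest possible share of the mass of
$X^\star$ on the hidden permutation tends to $1/(1+s^2)$, and unweighted
graphs attain it. For $s\ge1$ the share is at most $1/(2s)+o(1)$, so at
constant noise it vanishes for every graph. The same holds for the hypercube
and simplex relaxations. The barrier does not extend to rounding: we construct
weighted graphs for which $X^\star$ is asymptotically a multiple of the hidden
permutation matrix up to $\sigma=n^{1/20}$.
\end{abstract}

\section{Introduction}
Graph alignment asks for the relabeling of vertices under which two graphs
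agree best. For symmetric weight matrices $A,B\in\mathbb R^{n\times n}$, this
means minimizing $\|A\Pi-\Pi B\|_F$ over permutation matrices $\Pi$. That is a
quadratic assignment problem, and a common substitute for it is the convex
program
\begin{equation}\label{eq:relax}
X^\star\in\Argmin_{X\in\cC_n}\|AX-XB\|_F .
\end{equation}
We consider the three feasible sets $\cB_n\subset\cH_n\subset\Delta_n$ studied
by Massouli\'e, Varma, Vassaux and Waldspurger \cite{mvvw}. The simplex
$\Delta_n$ consists of the nonnegative matrices whose entries sum to $n$. The
constrained hypercube $\cH_n$ also requires all entries to be at most $1$. The
Birkhoff polytope $\cB_n$ consists of the doubly stochastic matrices.

The second graph is a noisy, relabeled copy of the first:
\[
B=\Pi^{\star\top}(A+\sigma Z)\Pi^\star .
\]
Here $\Pi^\star$ is an unknown permutation matrix and $Z$ is a GOE matrix. Thus
$Z$ is symmetric, and its entries on and above the diagonal are independent
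centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ elsewhere. If
the signal $A$ is an independent GOE matrix, then for the Birkhoff relaxation
$\|X^\star-\Pi^\star\|_F^2$ passes from $o(n)$ to $\Omega(n)$ at
$\sigma=n^{-1/2+o(1)}$ \cite{mvvw,vwm}.

The primal proof in \cite{mvvw} needs the randomness of $A$ for one purpose
only, which is to establish that
\begin{equation}\label{eq:goe}
\|AX-XA\|_F\ge\frac{n-\Tr X}{O(n\ln^4n)}\qquad\text{for all }X\in\cH_n .
\end{equation}
A signal with a better constant in \eqref{eq:goe} would tolerate more noise. So
is $n^{-1/2}$ a limit of the relaxations, or only of the GOE? \emph{If the graph
may be chosen freely, how late can the transition occur?} In particular, does
any graph tolerate constant noise?

To fix the scale, we let $A$ range over
\[
\cA_n:=\{A=A^\top\in\mathbb R^{n\times n}:
\text{ every row of $A$ has Euclidean norm at most }1\}.
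\]
With high probability (w.h.p.) a GOE matrix lies in $(1+o(1))\cA_n$, so $\sigma$
keeps its meaning. A simple graph is represented by $A=S/\sqrt n\in\cA_n$, where
its \emph{sign matrix} $S$ equals $1$ on edges, $-1$ on non-edges and $0$ on the
diagonal. The class also covers sparse graphs, through the adjacency matrix
divided by the square root of the maximum degree.

\subsection{Related Work and Main Contribution}
Table~\ref{tab} lists the closest guarantees. For the GOE, the noiseless case is
treated in \cite{at}, both a positive and a negative result appear in
\cite{vwm}, and \cite{mvvw} closes the gap between their exponents. For
correlated Bernoulli graphs, Lyzinski et al.\ \cite{lyz} show that $\Pi^\star$
is typically not a minimizer. A ridge-regularized relaxation succeeds on the GOE
after rounding when $\sigma\le c/\ln n$ \cite{fmwx}, but that result concerns a
different program.

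For deterministic signals, the closest work is by Aflalo, Bronstein and Kimmel
\cite{abk}. They prove exact recovery, by a relaxation with row-sum constraints,
for graphs with simple spectrum and no eigenvector orthogonal to the all-ones
vector. Their tolerance is quadratic in the smallest eigenvalue gap, and in our
normalization it never exceeds $O(n^{-7/2})$.

We determine the optimal transition over all of $\cA_n$, including its constant.
The positive half raises the tolerated noise from a negative power of $n$ to
$1/\log^*n$. The negative half applies to every signal. We are not aware of
earlier work that poses this extremal question.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Paper}&\textbf{Signal}&\textbf{Squared error $o(n)$}&
\textbf{Squared error $\Omega(n)$}\\
\hline
\cite{abk}&Spectral conditions&at best $\sigma=O(n^{-7/2})$&--\\
\cite{at}&GOE&$\sigma=0$&--\\
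\cite{vwm}&GOE&$\sigma\le n^{-1-\varepsilon}$&$\sigma\ge n^{-1/2+\varepsilon}$\\
\cite{mvvw}&GOE&$\sigma=o(n^{-1/2}/\ln^4n)$&--\\
\hline
Theorem~\ref{thm:main}(ii)&Some simple graphs&$\sigma=o(1/\log^*n)$&
$\sigma=\Omega(1/\log^*n)$\\
Theorem~\ref{thm:main}(i)&Every $A\in\cA_n$&--&$\sigma=\Omega(1/\log^*n)$\\
\hline
\end{tabular}
\caption{Conditions on the noise that control $\|X^\star-\Pi^\star\|_F^2$ for
unregularized relaxations.}
\label{tab}
\end{table}

Our proofs borrow from three sources. The idea of a dual certificate whose
commutator with $A$ approximates the all-ones matrix minus the identity comes
from \cite{vwm,mvvw}, and \cite{vwm} also tests the residual against $Z$.
Stacking codes of exponentially growing sizes is Gowers' method for lower bounds
in the regularity lemma \cite{gowers}, developed in \cite{ms,fl}. Garbe and
Hladk\'y \cite{gh} adapted it, with balanced codes, to partitions that need only
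regularize degrees. Those bounds concern partitions, whereas we must exclude all
fractional solutions, and with the exact constant. Finally, averaging nested
projections to shrink a commutator is familiar from quasicentral approximate
units in operator theory \cite{arveson,voiculescu}.

\section{Main Result}\label{sec:main}
Put $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. Throughout,
\[
L:=\log^*n=\min\{j:\tow(j)\ge n\}.
\]
We write $[A,X]=AX-XA$, $\|\cdot\|_2$ for the operator norm, $|\cdot|_\infty$
for the largest absolute entry, and $J$ for the all-ones matrix. The share of
the mass of $X\in\Delta_n$ that lies on the hidden permutation is
$w(X):=\ip{X}{\Pi^\star}/n\in[0,1]$. It controls the squared error through
\begin{equation}\label{eq:w}
(1-w(X))^2\le\frac1n\|X-\Pi^\star\|_F^2\le2(1-w(X)).
\end{equation}
The left inequality is Cauchy--Schwarz. The right one holds on $\cH_n$, where
$\|X\|_F^2\le n$.

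\begin{theorem}\label{thm:main}
Let $\cC_n$ be $\cB_n$, $\cH_n$ or $\Delta_n$, and suppose that
$\sigma\log^*n\to s\in[0,\infty]$.
\begin{itemize}
\item[(i)] For every sequence of signals $A\in\cA_n$, w.h.p.\ every solution of
\eqref{eq:relax} satisfies
\[
w(X^\star)\le o(1)+\begin{cases}1/(1+s^2)&\text{if }s\le1,\\
1/(2s)&\text{if }s\ge1.\end{cases}
\]
\item[(ii)] There is a sequence of simple graphs, not depending on $\sigma$ or
$\cC_n$, for which w.h.p.\ every solution of \eqref{eq:relax} satisfies
\[
w(X^\star)=\frac1{1+s^2}+o(1).
\]
\end{itemize}
\end{theorem}

Thus the largest noise at which some graph keeps half of the mass of $X^\star$
on $\Pi^\star$ is $(1+o(1))/\log^*n$. By \eqref{eq:w}, squared error $o(n)$ is
achievable over $\cB_n$ or $\cH_n$ if and only if $\sigma=o(1/\log^*n)$. At any
constant $\sigma>0$, every signal has squared error at least $(1-o(1))n$, which
is no better than that of $J/n$.

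Behind the theorem is the optimal constant in \eqref{eq:goe}. Define the
\emph{fractional asymmetry}
\[
\kappa(A):=\inf_{X\in\cB_n\setminus\{I\}}\frac{\sqrt n\,\|[A,X]\|_F}{n-\Tr X}.
\]
It measures how far $A$ is from having a nontrivial fractional automorphism in
the sense of \cite{rsu}. For the GOE, \eqref{eq:goe} and the choice $X=J/n$ give
$\kappa(A)=n^{-1/2+o(1)}$.

\begin{theorem}\label{thm:kappa}
We have $\sup_{A\in\cA_n}\kappa(A)=(1+o(1))/\log^*n$. The same holds when $A$ is
restricted to simple graphs.
\end{theorem}

This also gives a guarantee against adversarial noise. If $B=A+E$ and
$\cC_n=\cB_n$, comparison with $I$ gives
$\|[A,X^\star]\|_F\le\|E\|_F+\|X^\star E\|_F\le2\|E\|_F$. After relabeling,
\begin{equation}\label{eq:adv}
1-w(X^\star)\le\frac{2\|E\|_F}{\kappa(A)\sqrt n}.
\end{equation}
So the extremal graphs have squared error $o(n)$ after any
$o(n^2/(\log^*n)^2)$ edge insertions and deletions.

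As stressed in \cite{mvvw}, a large Frobenius error need not prevent recovery by
rounding. The next result shows that the two thresholds can be very far apart.

\begin{theorem}\label{thm:round}
Let $n\to\infty$ through perfect squares. There are signals $A\in\cA_n$ with
$|A|_\infty\le n^{-1/2}$ such that, whenever $1/L\le\sigma\le n^{1/20}$, w.h.p.\
every solution of the Birkhoff relaxation satisfies
\[
w(X^\star)=\frac{2+o(1)}{\sigma^2L^4},\qquad
\Big\|\frac{X^\star}{w(X^\star)}-\Pi^\star\Big\|_F^2=o(n).
\]
\end{theorem}

Both usual rounding rules then recover all but $o(n)$ vertices. Indeed, write
$X^\star/w(X^\star)=\Pi^\star+D$. A row with a maximum at a wrong position
contributes at least $1/2$ to $\|D\|_F^2$. If a permutation matrix $\hat\Pi$
maximizes $\ip{X^\star}{\hat\Pi}$ and makes $d$ errors, then
$0\le\ip{\Pi^\star+D}{\hat\Pi-\Pi^\star}\le-d+\sqrt{2d}\,\|D\|_F$. Either rule
therefore makes at most $2\|D\|_F^2$ errors.

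Lastly, the definition of $\cA_n$ cannot be weakened to a bound on the average
squared row norm. Vertices with very heavy rows break the barrier, by
\eqref{eq:adv} and the following proposition.

\begin{proposition}\label{prop:hubs}
There is a constant $c>0$ such that, for every large even $n$, some symmetric
$A$ has $\|A\|_F^2\le n$ and $\kappa(A)\ge c$.
\end{proposition}

Theorem~\ref{thm:round} and Proposition~\ref{prop:hubs} are proved in
Appendices~\ref{app:round} and~\ref{app:hubs}.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:kappa}}
Replacing $X$ by $X\Pi^{\star\top}$, we may assume that $\Pi^\star=I$. Then
$w(X)=\Tr X/n$, and the residual is
\[
R(X):=XB-AX=\sigma XZ-[A,X].
\]
We use repeatedly that $X\mapsto[A,X]$ is self-adjoint and that $\|X\|_2=1$ on
$\cB_n$. Since $R(X^\star)$ is the point of least norm in the convex set
$R(\cC_n)$,
\begin{equation}\label{eq:vi}
\|R(X^\star)\|_F^2\le\ip{R(X^\star)}{R(X)}\qquad\text{for all }X\in\cC_n .
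\end{equation}

We work on the event, of probability $1-o(1)$, that
\begin{equation}\label{eq:noise}
\|Z\|_2\le3,\qquad|Z^2-I|_\infty+|AZ|_\infty=O\big(\sqrt{\ln n/n}\big).
\end{equation}
The first bound is classical \cite{agz}. The second follows from Bernstein's
inequality for the entries of $Z^2$, the Gaussian tail bound for those of $AZ$
(whose variances are at most $2/n$), and a union bound. Matrices in $\Delta_n$
have entrywise $\ell_1$ norm $n$, so uniformly on $\Delta_n$,
\begin{equation}\label{eq:testZ}
\ip{Z}{R(X)}=\sigma\ip{Z^2}{X}-\ip{[A,Z]}{X}
=\sigma n\,w(X)+O\big((1+\sigma)\sqrt{n\ln n}\big).
\end{equation}
Rescale the residual and split it along $Z$:
\[
\rho(X):=\frac{L}{\sqrt n}R(X)=a(X)\frac{Z}{\|Z\|_F}+h(X),\qquad\ip{h(X)}{Z}=0 .
\]
The maps $a$ and $h$ are linear, and $h(I)=0$. As $\|Z\|_F^2=(1+o(1))n$,
equation \eqref{eq:testZ} gives
\begin{equation}\label{eq:a}
a(X)=\sigma L\,w(X)+o(1+\sigma L)\qquad\text{uniformly on }\Delta_n .
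\end{equation}

\subsection{Primal Bound: Every Graph}
For the GOE, $\Pi^\star$ loses to the competitor $J/n$. The next lemma, proved
in Appendix~\ref{app:primal}, supplies a competitor for an arbitrary signal.

\begin{lemma}\label{lem:primal}
For every $A\in\cA_n$ there is $X_0\in\cB_n$ of rank at most $\log_2n$ such that
$\|[A,X_0]\|_F\le(1+o(1))\sqrt n/L$. The $o(1)$ term does not depend on $A$.
\end{lemma}

Both $\Tr X_0$ and $\|X_0\|_F^2$ are at most the rank of $X_0$. Taking $X=X_0$
in the definition of $\kappa$ therefore proves the upper bound in
Theorem~\ref{thm:kappa}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Write $w=w(X^\star)$. Lemma~\ref{lem:primal} and the bound
$\|X_0Z\|_F\le3\|X_0\|_F$ give
\[
w(X_0)=o(1),\qquad\|\rho(X_0)\|_F\le1+o(1+\sigma L).
\]
If $s=\infty$, then $a(X^\star)\le\|\rho(X^\star)\|_F\le\|\rho(X_0)\|_F$, and
\eqref{eq:a} yields $w=o(1)$. Assume now that $s<\infty$, so that
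$a(X)=s\,w(X)+o(1)$.

\step{Bounding the optimal value}
The matrix $X_1=(I+s^2X_0)/(1+s^2)$ is feasible. It has
$a(X_1)=s/(1+s^2)+o(1)$ and $\|h(X_1)\|_F\le s^2/(1+s^2)+o(1)$. Hence
\begin{equation}\label{eq:value}
r:=\|\rho(X^\star)\|_F^2\le\frac{s^2}{1+s^2}+o(1).
\end{equation}

\step{Using optimality}
Apply \eqref{eq:vi} to $X_0$. Since $a(X_0)=o(1)$,
\[
r\le a(X^\star)a(X_0)+\|h(X^\star)\|_F\|h(X_0)\|_F\le\|h(X^\star)\|_F+o(1).
\]
It follows that
\[
s^2w^2=r-\|h(X^\star)\|_F^2+o(1)\le r-r^2+o(1).
\]

\step{Concluding}
We always have $r-r^2\le1/4$, which proves the claim for $s\ge1$. The function
$r-r^2$ is increasing on $[0,1/2]$. For $0<s\le1$, \eqref{eq:value} thus gives
$r-r^2\le s^2/(1+s^2)^2+o(1)$, which is the claim. For $s=0$ there is nothing to
prove.
\end{proof}

\subsection{Dual Bound: An Extremal Graph}
The main step is to construct a graph together with its dual certificate. This
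is done in Section~\ref{sec:dual}.

\begin{lemma}\label{lem:dual}
There are simple graphs on $n$ vertices with sign matrices $S$, and
antisymmetric matrices $M$ with $|M|_\infty\le(1+o(1))L$, such that
$\Lambda:=\frac1n[S,M]$ satisfies
\[
\min_{u\ne v}\Lambda_{uv}\ge1-o(1),\qquad\max_u|\Lambda_{uu}|=o(1).
\]
\end{lemma}

Let $A=S/\sqrt n$. Then
\begin{equation}\label{eq:cert}
\ip{M}{[A,X]}=\sqrt n\,\ip{\Lambda}{X},\qquad\|M\|_F\le(1+o(1))nL .
\end{equation}
A commutator has trace zero, so for $X\in\cB_n$,
\[
\ip{\Lambda}{X}=\sum_{u\ne v}\Lambda_{uv}X_{uv}-\sum_u\Lambda_{uu}(1-X_{uu})
\ge(1-o(1))(n-\Tr X).
\]
By \eqref{eq:cert} and Cauchy--Schwarz, $\kappa(A)\ge(1-o(1))/L$. This completes
the proof of Theorem~\ref{thm:kappa}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take the same $A$ and write $w=w(X^\star)$. Part (i) covers $s=\infty$, so let
$s<\infty$. The Gaussian tail bound gives $|MZ|_\infty=O(L\sqrt{\ln n})$ w.h.p.
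On $\Delta_n$ we have $\ip{\Lambda}{X}\ge n(1-w(X)-o(1))$. Also $\ip MZ=0$,
because $M$ is antisymmetric. Therefore
\[
-\ip{M}{h(X^\star)}=-\ip{M}{\rho(X^\star)}
=L\ip{\Lambda}{X^\star}-\frac{\sigma L}{\sqrt n}\ip{MZ}{X^\star}
\ge nL(1-w-o(1)),
\]
and so $\|h(X^\star)\|_F\ge1-w-o(1)$. Adding the component along $Z$,
\[
r\ge s^2w^2+(1-w)^2-o(1)
=\frac{s^2}{1+s^2}+(1+s^2)\Big(w-\frac1{1+s^2}\Big)^2-o(1).
\]
Comparison with \eqref{eq:value} finishes the proof.
\end{proof}

\subsection{Discussion on the two bounds}
Both lemmas count how many times one can exponentiate before exceeding $n$. On
the primal side, the weights from a vertex to $k$ known classes take only
exponentially many values, up to a small error. Approximate color refinement
therefore runs for about $L$ rounds before it can separate the vertices.
Different rounds use orthogonal blocks of $A$. The best single round is only
guaranteed a commutator of order $\sqrt{n/L}$, but the average of all rounds
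achieves $\sqrt n/L$.

On the dual side, a code of length $k$ lets $k$ classes distinguish
$2^{\sqrt k}$ new ones. We give each of $L$ such codes a fraction $1/L$ of the
vertex pairs. A matrix $X$ that almost commutes with $A$ must then preserve each
family of classes almost as well as the previous one. No constant factor is lost
between levels, because the certificate is a telescoping sum. This is why the
two bounds have the same constant.

\section{Proof of Lemma~\ref{lem:dual}}\label{sec:dual}
We construct a symmetric kernel $W$ and an antisymmetric kernel $H$ on a finite
probability space, and then sample $S$ and $M$ from them. Kernels act on $L^2$
of that space and are composed by
$(WH)(x,y)=\mathbb E_z\,W(x,z)H(z,y)$. Inequalities between kernels are
pointwise. We need the following standard random codes, whose existence is
checked in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
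Let $k$ be a large enough even integer, let $k\le k'\le2^{\sqrt k}$, and put
$\delta(k)=4k^{-1/4}$. There is a $k'\times k$ matrix with entries $\pm1$ and
zero row sums, in which the inner products of distinct rows are at most
$\delta(k)k$ in absolute value, and those of distinct columns are at most
$\delta(k)k'$ in absolute value.
\end{lemma}

\step{Labels}
Set
\[
q=2L+1,\quad\eta=L^{-1/4},\quad p=k_0=2\lceil L^{1/4}\rceil,\quad
k_j=2^{\lfloor\sqrt{k_{j-1}}\rfloor}\quad(1\le j\le L).
\]
For large $n$ we have $qk_0\le2^{\sqrt p}$, $k_j\ge16k_{j-1}$ and
$k_j^{1/3}\ge2^{k_{j-1}^{1/3}}$. In particular $k_L\ge\tow(L)^3\ge n^3$.
Lemma~\ref{lem:code} provides a $qk_0\times p$ matrix $C_0$ with accuracy
$\delta_0=\delta(p)$. For $1\le j\le L$ it provides a $k_j\times k_{j-1}$ matrix
$C_j$ with accuracy $\delta_j=\delta(k_{j-1})$. Note that
$\sum_j\delta_j\le3\delta(p)=o(1)$.

A label is a tuple
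$x=(\phi,\tau,\epsilon_0,\ell_0,\dots,\epsilon_L,\ell_L)$ with independent
uniform coordinates
\[
\phi\in\mathbb Z_{2p},\qquad\tau\in\mathbb Z_q,\qquad
\epsilon_j\in\{\pm1\},\qquad\ell_j\in[k_j].
\]
Let $K_{-1}(x,y)$ be the indicator that $\phi(x)\equiv\phi(y)\pmod p$. For
$j\ge0$, let $K_j(x,y)$ be the indicator that $x$ and $y$ have the same pair
$(\tau,\ell_j)$. Our aim is to bound each term of
\[
1-K_L=(1-K_{-1})+\sum_{j=0}^L(K_{j-1}-K_j)
\]
from above by a commutator, up to a small error.

\step{Orthogonal subspaces}
Consider the following spaces of functions of the label:
\begin{itemize}
\item $\cE_*$, spanned by $1$, $\cos(\pi\phi/p)$ and $\sin(\pi\phi/p)$;
\item $\cE_0$, the mean-zero functions of $\phi\bmod p$;
\item $\cE_j$ for $1\le j\le L$, the functions $g(\tau,\ell_{j-1})$ with
$\sum_\ell g(\tau,\ell)=0$ for every $\tau$;
\item $\cF_j$ for $0\le j\le L$, the functions $\epsilon_j\,g(\tau,\ell_j)$.
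\end{itemize}
These spaces are mutually orthogonal. Averaging over $\epsilon_j$ separates
$\cF_j$ from all the others. For $j\ge1$, averaging over $\ell_{j-1}$ separates
$\cE_j$ from $\cE_*$ and from the other $\cE_i$. Finally $\cE_0\perp\cE_*$,
since the shift $\phi\mapsto\phi+p$ fixes $\cE_0$ and negates the sine and the
cosine.

\step{The first term}
For $i\in\{-1,0,1\}$ let
$e_i=\frac1{\sqrt3}\big(1+2\cos(\pi\phi/p-2\pi i/3)\big)$. These functions form
an orthonormal basis of $\cE_*$. With $\alpha=\pi(\phi(x)-\phi(y))/p$, they
satisfy $\sum_ie_i(x)=\sqrt3$ and $\sum_ie_i(x)e_i(y)=1+2\cos\alpha$. In this
basis we take a pair of Calogero--Moser matrices \cite{moser}:
\[
U(x,y)=\sum_ii\,e_i(x)e_i(y),\qquad
N(x,y)=\sum_{i\ne i'}\frac{e_i(x)e_{i'}(y)}{i-i'} .
\]
Then $U$ is symmetric, $N$ is antisymmetric, $|U|\le3$, $|N|\le9$, and
\[
[U,N](x,y)=\sum_{i\ne i'}e_i(x)e_{i'}(y)=2-2\cos\alpha .
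\]
This is zero if $\phi(x)=\phi(y)$, and otherwise it is at least
$4\sin^2(\pi/2p)\ge4/p^2$. Hence
\begin{equation}\label{eq:base}
p^2[U,N]\ge1-K_{-1}.
\end{equation}

\step{The other terms}
Define
\begin{align*}
V_0(x,y)&=\epsilon_0(x)\,C_0\big((\tau(x),\ell_0(x)),\ \phi(y)\bmod p\big),\\
V_j(x,y)&=\one\{\tau(x)-\tau(y)=j\}\;\epsilon_j(x)\,
C_j\big(\ell_j(x),\ell_{j-1}(y)\big)\qquad(1\le j\le L).
\end{align*}
We have $V_j(x,\cdot)\in\cE_j$ and $V_j(\cdot,y)\in\cF_j$. So $V_j$ vanishes on
$\cE_j^\perp$ and takes values in $\cF_j$. In particular $V_j^2=0$, and
\begin{equation}\label{eq:comm}
[V_j+V_j^\top,V_j-V_j^\top]=2(V_j^\top V_j-V_jV_j^\top).
\end{equation}
Let $j\ge1$. Both products on the right vanish at $(x,y)$ unless
$\tau(x)=\tau(y)$. In that case $qV_j^\top V_j(x,y)$ is the normalized inner
product of columns $\ell_{j-1}(x)$ and $\ell_{j-1}(y)$ of $C_j$. Likewise
$qV_jV_j^\top(x,y)$ is $\epsilon_j(x)\epsilon_j(y)$ times the normalized inner
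product of rows $\ell_j(x)$ and $\ell_j(y)$. For $j=0$ the two products are
given in the same way by the columns and rows of $C_0$, without the factor $q$
or the restriction on $\tau$. Setting $q_0=1$ and $q_j=q$ for $j\ge1$, we obtain
\begin{equation}\label{eq:level}
q_j(V_j^\top V_j-V_jV_j^\top)\ge K_{j-1}-K_j-2\delta_j\qquad(0\le j\le L).
\end{equation}
The left sides of \eqref{eq:base} and \eqref{eq:level} are exactly zero when
$x=y$.

\step{Summing the levels}
Let
\begin{align*}
W&=\eta\,(U+V_0+V_0^\top)+(1-5\eta)\sum_{j=1}^L(V_j+V_j^\top),\\
H&=\frac1\eta\Big(p^2N+\frac{V_0-V_0^\top}2\Big)
+\frac{q}{2(1-5\eta)}\sum_{j=1}^L(V_j-V_j^\top).
\end{align*}
The residues $\pm1,\dots,\pm L$ are distinct modulo $q$, so the $2L$ kernels
$V_j,V_j^\top$ with $j\ge1$ have disjoint supports. Consequently
\[
|W|\le1,\qquad|H|\le\frac{9p^2+1}{\eta}+\frac{q}{2(1-5\eta)}=L+O(L^{3/4}).
\]
Both operators are block diagonal with respect to the orthogonal spaces $\cE_*$
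and $\cE_j\oplus\cF_j$, so their commutator has no cross terms. By
\eqref{eq:base}, \eqref{eq:comm} and \eqref{eq:level},
\begin{equation}\label{eq:tele}
[W,H]=p^2[U,N]+\sum_{j=0}^Lq_j(V_j^\top V_j-V_jV_j^\top)\ge1-K_L-o(1),
\end{equation}
and $[W,H](x,x)=0$ for all $x$.

\step{Sampling the graph}
Draw independent labels $x_1,\dots,x_n$. Given the labels, draw independent
signs $S_{uv}=S_{vu}$ with mean $W(x_u,x_v)$ for $u<v$, and put $S_{uu}=0$. Let
$M_{uv}=H(x_u,x_v)$.

Fix $u$ and $v$, possibly equal, and condition on $x_u$ and $x_v$. The variables
$S_{ut}M_{tv}$ with $t\notin\{u,v\}$ are then independent, bounded by $2L$, and
have mean $(WH)(x_u,x_v)$. Also $[S,M]=SM+(SM)^\top$ and $[W,H]=WH+(WH)^\top$.
By Hoeffding's inequality and a union bound, w.h.p.
\[
\max_{u,v}\Big|\frac1n[S,M]_{uv}-[W,H](x_u,x_v)\Big|
=O\big(L\sqrt{\ln n/n}\big)=o(1).
\]
Since $k_L\ge n^3$, the values $\ell_L(x_u)$ are distinct with probability at
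least $1-1/n$. In that case $K_L(x_u,x_v)=0$ for all $u\ne v$. By
\eqref{eq:tele}, any outcome in both events satisfies the lemma. \qed

\section{Conclusion}
The transition at $n^{-1/2}$ is a property of the GOE signal. The relaxations
themselves allow it to occur as late as $(1+o(1))/\log^*n$, and no later. Our
statements are asymptotic in $\log^*n$, so they make no prediction at practical
sizes. They do exclude any theorem giving Frobenius consistency at constant
noise, whatever is assumed about the signal in $\cA_n$.

Two questions remain open. For $s>1$, we only place the best value of
$w(X^\star)$ between $1/(1+s^2)$ and $1/(2s)$. We also do not know the largest
noise at which rounding can succeed. The exponent $1/20$ in
Theorem~\ref{thm:round} has not been optimized, and the proof uses the low rank
of the signal, so it does not apply to the GOE.

\appendix
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
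We use Hoeffding's inequality \cite{hoeffding}: a sum of $m$ variables in
$[-1,1]$, either independent or sampled without replacement, deviates from its
mean by more than $t$ with probability at most $2e^{-t^2/2m}$.

Choose the rows independently and uniformly among the sign vectors with sum
zero, and write $\delta=\delta(k)$. For two rows $c,c'$ we have
$\ip c{c'}=2\sum_{i:c_i=1}c'_i$. Given $c$, this is twice a centered sum of
$k/2$ samples without replacement. It exceeds $\delta k$ in absolute value with
probability at most $2e^{-\delta^2k/4}=2e^{-4\sqrt k}$.

The inner product of two columns is a sum of $k'$ independent signs with mean
$-1/(k-1)$, and $1/(k-1)\le\delta/2$. It exceeds $\delta k'$ in absolute value
with probability at most $2e^{-\delta^2k'/8}\le2e^{-2\sqrt k}$. There are at
most $4^{\sqrt k}$ pairs of rows and $k^2$ pairs of columns, so the total
failure probability tends to zero. \qed

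\section{Proof of Lemma~\ref{lem:primal}}\label{app:primal}
Let $\eta=L^{-2}$ and $m=L-1-\log^*(12L^2)=(1-o(1))L$. We build nested
partitions of $[n]$, starting from the trivial one. Let $d_j$ be the number of
parts of the $j$th partition, and let $P_j\in\cB_n$ be the orthogonal projection
that averages over its parts. Thus $P_1=J/n$.

\step{Refining}
The rows of $AP_j$ lie in the unit ball of a space of dimension $d_j$. This ball
has an $\eta$-net with at most $b^{d_j}$ points, where $b=3/\eta$. Obtain the
next partition by splitting each part according to the net point nearest to the
corresponding row of $AP_j$. A mean minimizes the sum of squared distances, so
\begin{equation}\label{eq:net}
\|(I-P_{j+1})AP_j\|_F\le\eta\sqrt n,\qquad d_{j+1}\le d_jb^{d_j}.
\end{equation}
The numbers $y_j=4bd_j$ satisfy $y_1=12L^2$ and
$y_{j+1}\le4bd_j\,2^{bd_j}\le2^{y_j}$. Hence
$d_m\le y_m\le\tow(L-2)<\log_2n$.

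\step{Averaging}
Let $X_0=\frac1m\sum_{j=1}^mP_j$. It is doubly stochastic, and its rank is at
most $d_m$. Put $Q_1=P_1$ and $Q_j=P_j-P_{j-1}$ for $j\ge2$. These are mutually
orthogonal projections. We have $[A,P_j]=(I-P_j)AP_j-P_jA(I-P_j)$. By
\eqref{eq:net}, this matrix is within $2\eta\sqrt n$ in Frobenius norm of
\[
\sum_{i\le j}\big(Q_{j+1}AQ_i-Q_iAQ_{j+1}\big).
\]
When these expressions are summed over $j\le m$, each block $Q_iAQ_{i'}$ appears
at most once, with coefficient $\pm1$. The sum therefore has Frobenius norm at
most $\|A\|_F\le\sqrt n$. We conclude that
$\|[A,X_0]\|_F\le(1/m+2\eta)\sqrt n=(1+o(1))\sqrt n/L$. \qed

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}
As before, we take $\Pi^\star=I$ and work on the event \eqref{eq:noise}.

\step{The signal}
Let $n=k^2$, and split $[n]$ into $k$ cells of size $k$. Write $c(u)$ for the
cell of $u$, and $P\in\cB_n$ for the projection that averages over cells. By
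Theorem~\ref{thm:kappa}, there is a $k\times k$ sign matrix $S$ with
$\kappa(S/\sqrt k)\ge1/(2L)$. For signs $g_{ua}$ ($u\in[n]$, $a\in[k]$) to be
chosen below, set $\theta=L^{-2}$ and
\[
(A_0)_{uv}=\frac{S_{c(u)c(v)}}{2\sqrt n},\qquad
V_{uv}=\frac{g_{u,c(v)}}{\sqrt n},\qquad A=A_0+\theta(V+V^\top).
\]
Then $A_0=PA_0P$, $V=VP$ and $\|V\|_F^2=n$. For large $n$ we have
$|A|_\infty\le n^{-1/2}$, and the rank of $A$ is at most $3k$.

Write $\bar X=PXP$. If $X\in\cB_n$, then $\bar X_{uv}=\hat X_{c(u)c(v)}/k$ for
some $\hat X\in\cB_k$. For $X,X'\in\cB_n$,
\begin{equation}\label{eq:bil}
\ip{XV}{V\bar X'}=\frac1k\sum_{u,v,a,b}X_{uv}\hat X'_{ab}\,g_{ua}g_{vb}.
\end{equation}
We claim that the signs can be chosen so that, with $\delta=7\sqrt{\ln n/k}$,
\begin{equation}\label{eq:unif}
\ip{XV}{V\bar X'}\le\Tr X+\delta n\qquad\text{for all }X,X'\in\cB_n .
\end{equation}
Choose them independently and uniformly. By bilinearity and Birkhoff's theorem,
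it suffices to treat the case where $X$ and $\hat X'$ come from permutations
$\pi$ and $\pi'$. The fixed points of $\pi$ contribute at most $\Tr X$ to
\eqref{eq:bil}. The other terms correspond to the edges
$(u,a)\to(\pi(u),\pi'(a))$ of disjoint cycles of length at least $2$. These
edges split into three matchings, and within a matching the products are
independent uniform signs. So these terms contribute more than $\delta n$ with
probability at most $3e^{-\delta^2nk/18}$. A union bound over the
$n!\,k!\le e^{2n\ln n}$ choices proves the claim.

\step{Approximate identities}
For matrices, $\simeq$ will mean equality up to $O(n^{7/18})$ in Frobenius norm.
For scalars, $\approx$ will mean equality up to $O(n^{8/9})$. Taking the inner
product with a matrix of Frobenius norm $O(\sqrt n)$ turns $\simeq$ into
$\approx$. All estimates below are uniform in $X,X'\in\cB_n$.

Applying \eqref{eq:unif} to $X^\top PX$ and $I$ gives
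$\|PXV\|_F^2\le k+\delta n$. Hence $PXV\simeq0$ and $V^\top XP\simeq0$, including
for $X=I$. Expanding $A$ now gives
\begin{align}
[A,\bar X]&\simeq[A_0,\bar X]+\theta V\bar X-\theta\bar XV^\top,\label{eq:g0}\\
P[A,X]P&\simeq[A_0,\bar X],\label{eq:g1}\\
\ip{[A,X]}{V\bar X'}&\approx\theta\ip{V\bar X-XV}{V\bar X'}.\label{eq:g2}
\end{align}
To obtain \eqref{eq:g2}, note that
$[A,X]P\simeq A_0XP-XA_0+\theta(V\bar X-XV)$. The first two terms contribute
$\ip{A_0XP}{PV\bar X'}\approx0$ and $\ip{A_0}{PX^\top V\bar X'}\approx0$.

The noise acts as a ridge penalty, in the sense that
\begin{equation}\label{eq:g3}
\ip{R(X)}{R(X')}\approx\sigma^2\ip X{X'}+\ip{[A,X]}{[A,X']}.
\end{equation}
Indeed, $\ip{XZ}{X'Z}=\ip{Z^2}{X^\top X'}=\ip X{X'}+O(\sqrt{n\ln n})$ by
\eqref{eq:noise}. Moreover $[A,X]$ has rank at most $6k$ and Frobenius norm at
most $2\sqrt n$. Its nuclear norm is thus $O(n^{3/4})$, so each cross term is
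$O(\sigma n^{3/4})$.

\step{Upper bound on the norm}
From now on let $X=X^\star$, $w=w(X)$ and $Y=X-\bar X$. Then $PYP=0$ and
$YV\simeq XV$. By \eqref{eq:g1}, $P[A,Y]P\simeq0$, so
$\ip{[A,Y]}{[A_0,\bar X]}\approx0$. Using \eqref{eq:g0} together with
$[A,Y]^\top=-[A,Y^\top]$, then \eqref{eq:g2}, and then \eqref{eq:unif}, we get
\begin{align*}
\ip{[A,Y]}{[A,\bar X]}
&\approx\theta\ip{[A,Y]}{V\bar X}+\theta\ip{[A,Y^\top]}{V\bar X^\top}\\
&\approx-\theta^2\ip{XV}{V\bar X}-\theta^2\ip{X^\top V}{V\bar X^\top}
\ \ge\ -2\theta^2nw-O(n^{8/9}).
\end{align*}
On the other hand, \eqref{eq:vi} at $\bar X$ and \eqref{eq:g3} give
\[
0\ge\ip{R(X)}{R(Y)}\approx\sigma^2\big(\|X\|_F^2-\|\bar X\|_F^2\big)
+\|[A,Y]\|_F^2+\ip{[A,Y]}{[A,\bar X]}.
\]
Since $\|\bar X\|_F^2\le k$, it follows that
$\sigma^2\|X\|_F^2\le2\theta^2nw+O(n^{8/9})$. Let $w_0=2\theta^2/\sigma^2$. The
assumptions on $\sigma$ give $w_0=o(1)$ and $n^{-1/9}/\sigma^2=o(w_0^2)$. Hence
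\begin{equation}\label{eq:upper}
w^2\le\|X\|_F^2/n\le w_0w+o(w_0^2),\qquad\text{and so}\qquad w\le(1+o(1))w_0 .
\end{equation}

\step{Lower bound on the trace}
Now apply \eqref{eq:vi} at $I$. By \eqref{eq:g3},
\begin{equation}\label{eq:atI}
\|[A,X]\|_F^2\le\sigma^2nw+O(n^{8/9}),
\end{equation}
which is $O(\theta^2n)$ by \eqref{eq:upper}. The choice of $S$ and \eqref{eq:g1}
then give
\[
\frac{k-\Tr\hat X}{4L}\le\frac12\|[S,\hat X]\|_F=\|[A_0,\bar X]\|_F=O(\theta k).
\]
Thus $\Tr\hat X=(1-o(1))k$, and \eqref{eq:bil} yields
$\ip V{V\bar X}\ge(1-o(1))n$. Also $\ip{XV}V\le o(n)$, by \eqref{eq:unif} and
$w=o(1)$. The same two bounds hold for $X^\top$. Applying \eqref{eq:g2} with
$X'=I$ to both $X$ and $X^\top$, we obtain
\[
\ip{[A,X]}{V-V^\top}\ge(2-o(1))\theta n .
\]
Furthermore $\|V-V^\top\|_F^2=2n-2\ip{PV}{V^\top}\approx2n$. By Cauchy--Schwarz,
$\|[A,X]\|_F^2\ge(2-o(1))\theta^2n$, and \eqref{eq:atI} gives
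$w\ge(1-o(1))w_0$.

Combining this with \eqref{eq:upper}, we have $w=(1+o(1))w_0$ and
$\|X-wI\|_F^2=\|X\|_F^2-nw^2=o(nw^2)$. \qed

\section{Proof of Proposition~\ref{prop:hubs}}\label{app:hubs}
With heavy rows, the degrees alone separate about $\ln n$ classes, and one code
then separates all the vertices.

Let $\gamma=e^{1/200}$ and $d=\lceil24\ln n\rceil$. Choose disjoint sets
$T_1,\dots,T_d\subset[n]$ with $|T_i|=8\lceil n/(d\gamma^{4i})\rceil$. For large
$n$ we have $\gamma^{4d}\le\sqrt n$, so $|T_i|\le16n/(d\gamma^{4i})$ and the
total size is $o(n)$. Let $f\in\mathbb R^n$ take each of the four values
$\pm\gamma^{2i},\pm\gamma^{2i+1}$ on a quarter of $T_i$, and let it vanish
outside these sets. Then $\|f\|^2\le16\gamma^2n$. Let $\xi_i$ be the unit vector
supported on $T_i$ that equals $|T_i|^{-1/2}$ where $|f|=\gamma^{2i}$, and
$-|T_i|^{-1/2}$ on the rest of $T_i$.

Every level set of $f$ has even size, so we can pair up the vertices inside each
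one. Draw $g_1,\dots,g_d$ independently and uniformly among the sign vectors
that take opposite values on every pair. Two given vertices differ in fewer than
$d/4$ of these vectors with probability at most $e^{-d/8}\le n^{-3}$. Fix an
outcome in which this never happens, and put
\[
V_0=\frac{f\one^\top}{\sqrt n},\qquad
V_1=\frac1{\sqrt d}\sum_{i=1}^dg_i\xi_i^\top,\qquad
\Gamma=\frac{\gamma+1}{\gamma-1}.
\]
Rows $u$ and $v$ of $V_0$ are at distance $|f_u-f_v|$, and all its columns are
equal. Any two rows of $V_1$ are at distance at least $1$. Column $u$ of $V_1$
depends only on $f_u$ and has norm at most $|f_u|$. If $f_u\ne f_v$, then
$|f_u|+|f_v|\le\Gamma|f_u-f_v|$. So columns $u$ and $v$ of $V_1$ are always
within $\Gamma|f_u-f_v|$ of each other.

Let $A'=V_0+V_0^\top+V_1+V_1^\top$ and
$M'=\Gamma^2(V_0-V_0^\top)+V_1-V_1^\top$. Both have Frobenius norm $O(\sqrt n)$.
The four spaces spanned by $\one$, by $f$, by the $\xi_i$ and by the $g_i$ are
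mutually orthogonal. Hence $[A',M']$ has no cross terms, and \eqref{eq:comm}
applies to each level. For any matrix $V$ and any $X\in\cB_n$,
\[
2\ip{V^\top V-VV^\top}{X}=\sum_{u,v}X_{uv}
\big(\|V_{u\cdot}-V_{v\cdot}\|^2-\|V_{\cdot u}-V_{\cdot v}\|^2\big).
\]
The distance bounds above therefore give
\[
\ip{M'}{[A',X]}=\ip{[A',M']}{X}\ge\sum_{u\ne v}X_{uv}=n-\Tr X .
\]
Thus $\kappa(A')\ge\sqrt n/\|M'\|_F=\Omega(1)$. Dividing $A'$ by a suitable
constant proves the proposition. \qed
\end{document}
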